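# The posture drift of self-scaling conjugate gradient methods with short steps on small periodic paths, with application to planar robot arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient (CG) projection methods were designed for monotone equations, but they are also used to make redundant robot arms trace closed curves. We ask where the posture goes when a curve is traced repeatedly, and whether the projection step affects the answer. We treat the self-scaling RMIL and MRMIL methods of Ibrahim et al., warm-started at nonsingular postures and run to convergence, with a short trial step $\nu$ on a path of small size $\varepsilon$. An explicit law for the drift per period is derived. If the sampled path has zero signed area and isotropic increments, and $\varepsilon\ll\nu\ll1$, the posture follows the gradient ascent of the logarithm of Yoshikawa's manipulability, which the methods never evaluate. Deleting the projection step from the RMIL method turns this ascent into descent. For every planar arm with at least three links and almost every posture, we also prove that ideal pseudoinverse control has drift of exact order $\varepsilon^{p+q}$ on a nondegenerate Lissajous curve with coprime frequencies $p,q$. For these arms, the CG methods have drift of exact order $\varepsilon^2$ on every fixed nonconstant cycle of targets, at almost every posture and for small $\nu$.

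## 1 Introduction

CG projection methods solve systems $F(x)=0$ by combining a CG direction $d_k$ with the technique of Solodov and Svaiter [2]. A trial point $w_k=x_k+\alpha_kd_k$ is computed, and $x_k$ is projected onto the hyperplane through $w_k$ with normal $F(w_k)$:

$$x_{k+1}=x_k-z_kF(w_k),\qquad z_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}.\tag{1}$$

Ibrahim et al. [1] built two such methods by scaling the RMIL and MRMIL parameters [3, 4]. They used them to guide a planar arm with three degrees of freedom (3DOF) along six Lissajous curves. For a kinematic map $r$ with Jacobian $J$ and a target $\psi$, the least-squares model leads to

$$F(x)=J(x)^T\big(r(x)-\psi\big)=0.\tag{2}$$

This application has two special features. First, (2) is not monotone, since $F$ is the gradient of a bounded nonconstant function (compare [1, Remark 5.1]). The usual reason for taking the step (1) is therefore absent. Second, the arm is redundant, so the solver selects one posture from a continuum. This suggests our question: *which posture is selected after many periods, and does the projection step matter?*

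Drift is well known for continuous pseudoinverse control. Klein and Huang [5] showed that closed hand paths need not give closed joint paths. Shamir and Yomdin [6] characterized repeatability by a Lie bracket condition, and Klein and Kee [7] studied the drift over many cycles. Hausmann [8] described the holonomy by Möbius transformations when absolute link angles are used. The bracket condition decides whether some small loop drifts. It does not decide this for a given loop of zero signed area, and five of the six curves in [1] are of that kind. Murray and Sastry [9] and Liu [10] used resonant sinusoids to excite higher brackets. That principle suggests the exponent $p+q$ below, but one must still prove that the relevant combination of brackets is nonzero for an arm.

For iterative solvers, Lloyd [11] notes the dependence of the solution on the starting point and removes it with a secondary objective. The results closest to ours come from learning theory. Blanc et al. [12] and Li, Wang and Arora [13] obtained slow drifts of stochastic gradient descent along a manifold of minimizers. In [13], a Lyapunov equation appears, and isotropic noise produces a Brownian motion together with descent of the log pseudo-determinant of the Hessian. We borrow their idea of a second-order expansion along the manifold. It is also known that explicit and implicit Euler steps modify a gradient flow with opposite signs [14, 15]. We know of no earlier drift law for a projection method with moving targets.

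For warm starts at nonsingular postures, exact solves, short trial steps and small paths, this study proves the following.

- The drift per period obeys an explicit law, uniformly in the sampling rate and the scaling rule (Theorem 3.2).
- On cycles with zero signed area and isotropic increments, and for $\varepsilon\ll\nu\ll1$, both methods ascend Yoshikawa's manipulability [16]. The RMIL method without projection descends it (Theorem 3.3).
- For planar arms with at least three links, pseudoinverse control drifts at almost every posture on small copies of any curve that winds around a point. The exact order on nondegenerate Lissajous curves is $p+q$ (Theorem 4.1).
- For these arms and almost every posture, the CG methods drift at order $\varepsilon^2$ on any fixed nonconstant cycle of targets, even a retraced one (Theorem 4.2).

Section 2 states the algorithms, and Section 3 analyses their convergence and drift. Section 4 treats planar arms, and Section 5 concludes.

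## 2 The scaled RMIL and MRMIL tracking algorithms

Let $r:\mathbb R^n\to\mathbb R^m$ be smooth, with $n>m$. Let $F$ be given by (2), and write $F_k=F(x_k)$. The directions of [1] are

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\gamma_k\beta_k\Pi_{k+1}d_k,\tag{3}$$

where $\Pi_{k+1}$ is the orthogonal projector onto $F_{k+1}^\perp$, and $\beta_k$ is one of

$$\beta_k^{RMIL}=\frac{F_{k+1}^Ty_k}{\|d_k\|^2},\qquad \beta_k^{MRMIL}=\frac{F_{k+1}^T(y_k-d_k)}{\|d_k\|^2}.$$

We allow both $y_k=F_{k+1}-F_k$ and $y_k=F(w_k)-F_k+\sigma(w_k-x_k)$. We also allow any scaling rule with $|\gamma_k|\le1$, which includes the Barzilai–Borwein rules of [1].

**Algorithm 1: The scaled CG projection method**

**Step 1:** Choose $x_0$, $\nu,\kappa>0$ and $\mu,\sigma\in(0,1)$. Put $k=0$.

**Step 2:** Stop if $F_k=0$. Otherwise compute $d_k$ from (3).

**Step 3:** Let $\alpha_k$ be the largest of $\nu,\nu\mu,\nu\mu^2,\dots$ for which $w_k=x_k+\alpha_kd_k$ satisfies
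$$-F(w_k)^Td_k\ge\kappa\alpha_k\|F(w_k)\|\|d_k\|^2.\tag{4}$$

**Step 4:** Return $w_k$ if $F(w_k)=0$. Otherwise apply (1), increase $k$ and go to Step 2.

The *unprojected method* uses $\beta_k^{RMIL}$ and replaces (1) by $x_{k+1}=w_k$. For $\gamma_k=0$ it is gradient descent. Throughout,

$$\tau=+\nu\ \text{ for Algorithm 1},\qquad \tau=-\nu\ \text{ for the unprojected method}.$$

Let $c:[0,2\pi]\to\mathbb R^m$ be piecewise $C^1$ with $c(0)=c(2\pi)=0$, and put $c_j=c(2\pi j/N)$.

**Algorithm 2: One period of tracking**

**Step 1:** Given a posture $\theta$ and a size $\varepsilon>0$, put $\theta_0=\theta$.

**Step 2:** For $j=1,\dots,N$, run the solver from $\theta_{j-1}$ with target $r(\theta)+\varepsilon c_j$, and let $\theta_j$ be its limit.

**Step 3:** Return $\Phi(\theta)=\theta_N$.

This is the tracking scheme of [1] with the customary warm start. Restarting every solve from one fixed posture would make the output trivially periodic.

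### 2.1 Computing the drift field

Put $G=JJ^T$. The *manipulability* is $\mathcal M=\sqrt{\det G}$, and $U=\{\mathcal M>0\}$ is the set of nonsingular postures. On $U$, let $J^+=J^TG^{-1}$ and $P=I-J^+J$. Thus $P$ projects onto the tangent spaces of the level sets of $r$, which are called self-motion manifolds.

The *lift* of a path $\xi$ in $\mathbb R^m$ is the solution of $\dot x=J^+(x)\dot\xi$. Let $H_\varepsilon(\theta)$ be the endpoint of the lift of $\varepsilon c$ from $\theta$. This is the period map of ideal pseudoinverse control.

At each posture in $U$, define a linear map $\mathcal B:\mathbb R^{m\times m}\to\ker J$ by

$$\mathcal B(uv^T)=P\sum_{i=1}^m u_i\,\nabla^2r_i\,J^+v .$$

For symmetric $\Sigma$, define $S_\tau$ and the drift field $\mathcal D_\tau(\Sigma)$ by

$$GS_\tau+S_\tau G+\tau GS_\tau G=\Sigma,\qquad \mathcal D_\tau(\Sigma)=\mathcal B\big(\tfrac12G^{-1}\Sigma-S_\tau\big).\tag{5}$$

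The operator acting on $S_\tau$ has eigenvalues $\lambda_i+\lambda_j+\tau\lambda_i\lambda_j$, where the $\lambda_i$ are those of $G$. Its inverse is therefore bounded on compact subsets of $U$ when $|\tau|$ is small.

Since $\partial_v\log\mathcal M=\operatorname{tr}\big((\partial_vJ)J^+\big)$, we have $\mathcal B(I)=P\nabla\log\mathcal M$. For $\Sigma=I$, equation (5) gives $S_\tau=(2G+\tau G^2)^{-1}$. Hence

$$\mathcal D_\tau(I)=\frac\tau4P\nabla\log\mathcal M+O(\tau^2).\tag{6}$$

## 3 Convergence analysis

Fix a compact set $K\subset U$. The thresholds for "small" and the constants in $O(\cdot)$ depend on $r,K,\kappa,\sigma$, and on $c$ when it occurs. They do not depend on $\nu$, $k$ or the scalings. For one solve, write $\psi=r(x_0)+\delta$, $e_k=r(x_k)-\psi$ and $g_k=d_k+F_k$. By (3), $g_k\perp F_k$.

**Lemma 3.1** Let $x_0\in K$, and let $\nu$ and $\|\delta\|>0$ be small. Algorithm 1 and the unprojected method always accept $\alpha_k=\nu$ and converge to a point $x_\infty$ with $r(x_\infty)=\psi$. For some $C_0>0$,

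$$\|e_k\|\le(1-C_0\nu)^k\|\delta\|,\qquad \sum_k\|x_{k+1}-x_k\|=O(\|\delta\|),$$

$$x_{k+1}-x_k=-\nu F_k+O(\nu^2\|e_k\|).\tag{7}$$

Moreover, $z_k=\nu+O(\nu^2)$. The memory term satisfies $g_k=O(\nu^2\|e_k\|)$ for RMIL and $g_k=O(\nu^{1/3}\|e_k\|)$ for MRMIL.

**Proof:** Choose $\rho_0>0$ such that the closed $2\rho_0$-neighbourhood of $K$ lies in $U$. There, $F'$ is bounded and $\|F\|$ is comparable to $\|r-\psi\|$. Put $t_k=\|g_k\|/\|F_k\|$. Suppose inductively that $\|x_k-x_0\|\le\rho_0$, $0<\|e_k\|\le\|\delta\|$ and $t_k\le1$.

At the first trial point, $F(w_k)=F_k+O(\nu\|F_k\|)$. The left side of (4) is $(1+O(\nu))\|F_k\|^2$, and the right side is $O(\nu\|F_k\|^3)$. So the step is accepted, and $z_k=\nu+O(\nu^2)$. Both $F_{k+1}-F_k$ and $y_k$ are $O(\nu\|F_k\|)$. In particular $F_{k+1}\ne0$, and

$$\beta_k^{RMIL}=O(\nu),\qquad\beta_k^{MRMIL}=\frac1{1+t_k^2}+O(\nu).$$

Since $\Pi_{k+1}F_{k+1}=0$, we may write

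$$g_{k+1}=\gamma_k\beta_k\Pi_{k+1}(g_k+F_{k+1}-F_k).\tag{8}$$

For a constant $C$, this gives, respectively,

$$t_{k+1}\le C\nu(t_k+\nu),\qquad t_{k+1}\le\frac{t_k}{1+t_k^2}+C\nu .$$

Let $2C\nu\le1$ and $\nu\le1$. The first recursion preserves $[0,2C\nu^2]$. The second preserves $[0,(2C\nu)^{1/3}]$, because $t/(1+t^2)$ is increasing and at most $t-t^3/2$ on $[0,1]$. As $t_0=0$, the bounds on $g_k$ follow, and so does (7).

Consequently $e_{k+1}=(I-\nu G(x_k))e_k+O(\nu^2\|e_k\|)$, which gives the contraction. The steps have total length $O\big(\nu\sum_k(1-C_0\nu)^k\|\delta\|\big)=O(\|\delta\|)$. This is at most $\rho_0$ for small $\delta$, which closes the induction. ∎

In the next two results, quantities without an argument are evaluated at $x_0$. Since $PJ^T=0$, Taylor's formula gives

$$PJ(x)^Tu=P\sum_iu_i\nabla^2r_i\,(x-x_0)+O(\|x-x_0\|^2\|u\|).\tag{9}$$

**Lemma 3.2** Let $x_0\in K$, and let $\ell$ be small.

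(i) If $\xi$ starts at $0$ and has length at most $\ell$, then the endpoint $x$ of its lift from $x_0$ satisfies
$$P(x-x_0)=\mathcal B\Big(G^{-1}\int d\xi\,\xi^T\Big)+O(\ell^3).$$

(ii) If $x,x'=x_0+O(\ell)$ and $r(x)=r(x')$, then $x-x'=P(x-x')+O(\ell\|P(x-x')\|)$.

**Proof:** Along the lift, $x(t)-x_0=J^+\xi(t)+O(\ell^2)$. Apply (9) with $u=G(x(t))^{-1}\dot\xi$ and integrate to get (i). For (ii), the equality $r(x)=r(x')$ gives $J(x-x')=O(\ell\|x-x'\|)$, and $I-P=J^+J$. ∎

**Theorem 3.1** Under the assumptions of Lemma 3.1, let $\bar x$ be the endpoint of the lift from $x_0$ of the segment $[0,\delta]$. With $\eta=\nu^{4/3}+\|\delta\|$,

$$x_\infty=\bar x+\mathcal D_\tau(\delta\delta^T)+O(\eta\|\delta\|^2).$$

**Proof:** Put $\hat x_k=w_k$ for Algorithm 1. For the unprojected method, put $\hat x_k=x_k$ and $z_k=\nu$. Let $\hat e_k=r(\hat x_k)-\psi=O(\|e_k\|)$. The step $x_{k+1}-x_k$ equals $-z_kJ(\hat x_k)^T\hat e_k$, with the extra term $\nu g_k$ in the unprojected case. By Lemma 3.1, $\nu\sum\|e_k\|=O(\|\delta\|)$, $\nu\sum\|e_k\|^2=O(\|\delta\|^2)$, and

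$$\Delta_k:=e_k-e_{k+1}=z_kG\hat e_k+O(\nu\eta\|e_k\|).\tag{10}$$

Since $e_0=-\delta$, summation gives

$$\sum_kz_k\hat e_k=-G^{-1}\delta+O(\eta\|\delta\|).\tag{11}$$

We next determine $S=\sum_kz_k\hat e_k\hat e_k^T$. The sign of $\tau$ comes from the two identities

$$\begin{aligned}e_ke_k^T-e_{k+1}e_{k+1}^T&=\Delta_ke_{k+1}^T+e_{k+1}\Delta_k^T+\Delta_k\Delta_k^T\\&=\Delta_ke_k^T+e_k\Delta_k^T-\Delta_k\Delta_k^T.\end{aligned}$$

For Algorithm 1, (7) gives $x_{k+1}-w_k=-\nu g_k+O(\nu^2\|e_k\|)$. Thus $\hat e_k=e_{k+1}+O(\nu^{4/3}\|e_k\|)$, and we use the first identity. For the unprojected method, $\hat e_k=e_k$, and we use the second. By (10) and $z_k^2=\nu z_k+O(\nu^3)$, both cases yield

$$e_ke_k^T-e_{k+1}e_{k+1}^T=z_k\big(G\hat e_k\hat e_k^T+\hat e_k\hat e_k^TG+\tau G\hat e_k\hat e_k^TG\big)+O(\nu\eta\|e_k\|^2).$$

The left side sums to $\delta\delta^T$. Therefore, with $\Sigma=\delta\delta^T$ in (5),

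$$S=S_\tau+O(\eta\|\delta\|^2).\tag{12}$$

We now compute the motion in $\ker J$. Within distance $O(\|\delta\|)$ of $x_0$,

$$PF(x)=O(\|\delta\|\,\|r(x)-\psi\|),\qquad PF'(x)=O(\|\delta\|).$$

In the unprojected case, the projector in (8) subtracts an $O(\nu)$ multiple of $F_{k+1}$. Hence

$$\|Pg_{k+1}\|\le C\nu\big(\|Pg_k\|+\nu\|\delta\|\|e_k\|\big).$$

Summation gives $\nu\sum\|Pg_k\|=O(\nu^2\|\delta\|^2)$, so the extra terms are within the claimed error.

For both methods it follows that $P(x_k-x_0)=O(\|\delta\|^2)$, and then $P(\hat x_k-x_0)=O(\eta\|\delta\|)$. Also, $J(\hat x_k-x_0)=\hat e_k+\delta+O(\|\delta\|^2)$. Thus

$$\hat x_k-x_0=J^+(\hat e_k+\delta)+O(\eta\|\delta\|).$$

Using (9), (11) and (12), we obtain

$$\begin{aligned}P(x_\infty-x_0)&=-\sum_kz_k\mathcal B\big(\hat e_k(\hat e_k+\delta)^T\big)+O(\eta\|\delta\|^2)\\&=\mathcal B\big(G^{-1}\delta\delta^T-S_\tau\big)+O(\eta\|\delta\|^2).\end{aligned}$$

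By Lemma 3.2(i), $P(\bar x-x_0)=\frac12\mathcal B(G^{-1}\delta\delta^T)+O(\|\delta\|^3)$. Subtract and apply Lemma 3.2(ii). ∎

The correction is even in $\delta$, so retracing a step does not undo it. For a whole period, put

$$\delta_j=c_j-c_{j-1},\qquad\Sigma_N=\sum_j\delta_j\delta_j^T,\qquad A=\oint dc\,c^T,\qquad A_N=\frac12\sum_j\delta_j(c_j+c_{j-1})^T.$$

The antisymmetric matrices $A$ and $A_N$ record the signed areas of the curve and of the sampled polygon.

**Theorem 3.2** For small $\nu$ and $\varepsilon$, uniformly in $\theta\in K$ and $N\ge1$,

$$H_\varepsilon(\theta)=\theta+\varepsilon^2\mathcal B(G^{-1}A)+O(\varepsilon^3),\tag{13}$$

$$\Phi(\theta)=H_\varepsilon(\theta)+\varepsilon^2\Big[\mathcal B\big(G^{-1}(A_N-A)\big)+\mathcal D_\tau(\Sigma_N)\Big]+O\Big(\frac{(\nu^{4/3}+\varepsilon)\varepsilon^2}N\Big),\tag{14}$$

where the coefficients are evaluated at $\theta$.

**Proof:** Equation (13) follows from Lemma 3.2. For (14), apply the preceding results on a compact neighbourhood of $K$. Since $\delta_j=O(1/N)$, Lemma 3.1 gives $\theta_j=\theta+O(\varepsilon)$ for all $j$.

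Let $H^j$ be the endpoint map for the lift of the $j$th arc of $\varepsilon c$. Theorem 3.1 compares $\theta_j$ with the lift of the chord, and Lemma 3.2 compares the lifts of the chord and the arc. Together they give

$$\theta_j-H^j(\theta_{j-1})=\varepsilon^2\big[\mathcal D_\tau(\delta_j\delta_j^T)+\mathcal B(G^{-1}C_j)\big]+O\big((\nu^{4/3}+\varepsilon)\varepsilon^2N^{-2}\big),$$

where $C_j=\frac12\delta_j\delta_j^T-\int_{\text{arc}}dc\,(c-c_{j-1})^T$. The bracket is $O(N^{-2})$, and evaluating it at $\theta$ rather than $\theta_{j-1}$ changes it by $O(\varepsilon N^{-2})$.

Each map $H^N\circ\dots\circ H^{j+1}$ has derivative $I+O(\varepsilon)$. By telescoping, $\Phi(\theta)-H_\varepsilon(\theta)$ is therefore the sum of these $N$ discrepancies, each multiplied by $I+O(\varepsilon)$. Finally, $\sum_jC_j=A_N-A$. ∎

Since $r(\Phi(\theta))=r(\theta)$, the sequence $\theta^{i+1}=\Phi(\theta^i)$ describes repeated tracking of the same targets. Let $V$ be a smooth field on $U$ with $JV=0$, and let $\dot\vartheta=V(\vartheta)$ with $\vartheta(0)=\theta^0\in U$. We say that the postures *follow $V$ with step $h$*, in a given limit of the parameters, if

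$$\sup_{ih\le t_*}\|\theta^i-\vartheta(ih)\|\to0$$

for every finite $t_*$ in the interval of existence of $\vartheta$. We also require this for $t_*=\infty$ whenever $\vartheta$ tends to an equilibrium that is asymptotically stable within its self-motion manifold.

Call the sampled path *balanced* if $A_N=0$ and $\Sigma_N=sI$ for some $s>0$.

**Theorem 3.3** Fix $c$, $N$ and $\theta^0\in U$.

(a) As $\nu,\varepsilon\to0$, the postures follow $V_0=\mathcal B(G^{-1}A_N)+\mathcal D_0(\Sigma_N)$ with step $h=\varepsilon^2$.

(b) Suppose the path is balanced, and put $h=s\nu\varepsilon^2/4$. As $\nu\to0$ and $\varepsilon/\nu\to0$, the postures follow, with step $h$,

$$+P\nabla\log\mathcal M\ \text{ for Algorithm 1},\qquad -P\nabla\log\mathcal M\ \text{ for the unprojected method}.$$

(c) Suppose the path is balanced, $r$ is $2\pi$-periodic in each variable, and $0<M_0<\mathcal M(\theta^0)$. If $\nu$ and $\varepsilon/\nu$ are small enough, Algorithm 1 keeps $\mathcal M(\theta^i)>M_0$ for all $i\ge0$.

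**Proof:** By (13) and (14), $\Phi(\theta)=\theta+\varepsilon^2\big(V_0+O(\nu+\varepsilon)\big)$. In the balanced case, (6) gives

$$\Phi(\theta)=\theta+h\big(\pm P\nabla\log\mathcal M+O(\nu^{1/3}+\varepsilon/\nu)\big).\tag{15}$$

In both cases $\Phi=\mathrm{id}+h(V+o(1))$ uniformly on compact subsets of $U$, with $h\to0$. The discrete Gronwall inequality gives convergence for finite $t_*$. This convergence is uniform over compact sets of starting points whose orbits exist on $[0,t_*]$.

Suppose $\vartheta$ tends to an asymptotically stable equilibrium, and let $\zeta>0$. In the self-motion manifold, choose a small closed ball $B$ about the equilibrium, inside its basin, whose forward orbits stay within $\zeta$ of it. After some time $t_1$, all these orbits lie in the ball of half the radius. By the finite-time result, the postures enter $B$, return to it every $\lceil t_1/h\rceil$ periods, and stay within $2\zeta$ of the equilibrium in between. This proves (a) and (b).

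For (c), Sard's theorem provides a regular value $M_1\in(M_0,\mathcal M(\theta^0))$ of $\mathcal M$ on the self-motion manifold. The part of that manifold where $\mathcal M\ge M_1$ is compact modulo $2\pi$. Hence $\|P\nabla\mathcal M\|$ is bounded below on a band $M_1\le\mathcal M\le M_1+\zeta$. By (15), $\Phi$ increases $\mathcal M$ on this band. Above the band, it changes $\mathcal M$ by $O(h)<\zeta$. So the inequality $\mathcal M\ge M_1$ is preserved. ∎

## 4 Application

Consider a planar arm with $n\ge3$ links of arbitrary lengths $l_i>0$:

$$r(\theta)=\sum_{i=1}^nl_i\begin{bmatrix}\cos(\theta_1+\dots+\theta_i)\\ \sin(\theta_1+\dots+\theta_i)\end{bmatrix}.\tag{16}$$

The model of [1] has $n=3$. A posture is singular exactly when all links are parallel. Thus $U$ is the complement of a locally finite family of lines, and it is connected. An analytic function on $U$ that is not identically zero is therefore nonzero almost everywhere.

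Let $X,Y$ be the columns of $J^+$, and write $[X,Y]=Y'X-X'Y$. Every homogeneous Lie polynomial $\Lambda$ of degree $\ell\ge2$ is a linear combination of brackets

$$[Z_1,[Z_2,\dots,[Z_{\ell-2},[X,Y]]\dots]],\qquad Z_i\in\{X,Y\}.$$

Fix such a representation. Its *symbol* $\hat\Lambda(\xi_1,\xi_2)$ is obtained by replacing each bracket by $\xi_1^i\xi_2^j$, where $i$ of the $Z$'s equal $X$ and $j$ equal $Y$.

**Lemma 4.1** If $\hat\Lambda\ne0$, then the field $\Lambda(X,Y)$ of the arm (16) is nonzero almost everywhere.

**Proof:** We magnify a neighbourhood of the stretched postures. Let $L=\sum l_i$ and $u=(\theta_2,\dots,\theta_n)$, and let $(\rho,\varphi)$ be the polar coordinates of the hand. Near $u=0$, the pair $(\varphi,u)$ is a coordinate system, and

$$\rho^2=L^2-\sum_{i<j}l_il_j(\theta_{i+1}+\dots+\theta_j)^2+O(\|u\|^4).$$

So $\rho=L-\frac12u^TQu+O(\|u\|^4)$ with $Q$ positive definite.

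Let $Z$ be the gradient of $\rho$ along the hypersurfaces $\varphi=\text{const}$, and let $W=\nabla\varphi/\|\nabla\varphi\|^2$. Both use the Euclidean joint metric, and both lie in the range of $J^T$. The lifts of $\partial_\rho$ and $\partial_\varphi$ are therefore

$$R=Z/(Z\rho),\qquad T=W-(W\rho)R.$$

In the coordinates $(\varphi,u)$, we have $W=\partial_\varphi+(v+O(\|u\|))\cdot\partial_u$. Here $v\ne0$, because $\partial\varphi/\partial\theta_n=l_n/L$ at $u=0$.

Change $u$ linearly so that the metric of the hypersurfaces is the identity at $u=0$ and $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$. Since $n-1\ge2$, we can order the coordinates so that $v_2\ne0$. Then $Z=-(Qu+O(\|u\|^2))\cdot\partial_u$.

Let $D_t(\varphi,u)=(\varphi,tu)$. As $t\downarrow0$, the rescaled pullbacks converge, with all derivatives, locally uniformly on $u\ne0$:

$$t^2D_t^*R\to R_0=-\frac{Qu}{\|Qu\|^2}\cdot\partial_u,\qquad tD_t^*T\to T_0=\Big(v-\frac{v^TQu}{\|Qu\|^2}Qu\Big)\cdot\partial_u .$$

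Now $X=\cos\varphi\,R-\rho^{-1}\sin\varphi\,T$ and $Y=\sin\varphi\,R+\rho^{-1}\cos\varphi\,T$. The brackets $[X,Y]$ and $[R,T]$ lie in $\ker J$, since each pair lifts commuting fields. Also, $P[\cdot,\cdot]$ is bilinear over functions on fields in the range of $J^T$. Hence $[X,Y]=\rho^{-1}[R,T]$.

Pullback preserves brackets, and $R_0$ and $T_0$ annihilate $\varphi$. It follows that

$$t^{2\ell-1}D_t^*\Lambda(X,Y)\to L^{-1}\hat\Lambda(\cos\varphi,\sin\varphi)\,\operatorname{ad}_{R_0}^{\ell-1}T_0 .\tag{17}$$

On the positive $u_1$-axis, the $u_2$-component of $T_0$ is the constant $v_2$. On that axis, any field $V$ satisfies

$$[R_0,V]_2=-\frac{\partial_1V_2}{\lambda_1u_1}+\frac{\lambda_2V_2}{\lambda_1^2u_1^2}.$$

Induction gives

$$\big(\operatorname{ad}_{R_0}^kT_0\big)_2=\frac{v_2}{(\lambda_1u_1^2)^k}\prod_{i=0}^{k-1}\Big(2i+\frac{\lambda_2}{\lambda_1}\Big)\ne0 .$$

The nonzero homogeneous polynomial $\hat\Lambda$ does not vanish on the whole unit circle. So the limit in (17) is not identically zero, and neither is the analytic field $\Lambda(X,Y)$. ∎

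A $p:q$ *Lissajous curve* is

$$c(t)=\big(a\cos(pt+\phi)-a\cos\phi,\ \ b\cos(qt+\chi)-b\cos\chi\big),\tag{18}$$

where $a,b>0$ and $p,q$ are coprime positive integers. It is *nondegenerate* if $\sin(q\phi-p\chi)\ne0$. We say that $H_\varepsilon$ has *drift order* $\ell$ if

$$H_\varepsilon(\theta)=\theta+\varepsilon^\ell V(\theta)+O(\varepsilon^{\ell+1})$$

locally uniformly on $U$, with $V\ne0$ almost everywhere.

**Theorem 4.1** Consider the arm (16) and a closed piecewise $C^1$ curve $c=(x,y)$ starting at $0$.

(a) If $\oint x^iy^j\,dy\ne0$, then $H_\varepsilon$ has a drift order, and it is at most $i+j+1$. Such $i,j$ exist whenever $c$ has nonzero winding number about some point.

(b) For a nondegenerate $p:q$ Lissajous curve, the drift order is exactly $p+q$. For a degenerate one, $H_\varepsilon$ is the identity.

**Proof:** We use Chen's theorem [17, 18] in the following form. There are homogeneous Lie polynomials $\Lambda_\ell$ of degree $\ell$, depending only on $c$, with this property: for any smooth fields $X,Y$ and any smooth function $g$, the value of $g$ at the endpoint of the flow of $\varepsilon(\dot xX+\dot yY)$ has the Taylor series

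$$\exp\Big(\sum_{\ell\ge1}\varepsilon^\ell\Lambda_\ell(X,Y)\Big)g .$$

Here $\Lambda_1=0$, because $c$ is closed. The connection between the $\Lambda_\ell$ and winding numbers is known [19], and we derive the part that we need.

(a) Apply the theorem on $\mathbb R^3$ to the fields $\partial_x$ and $\partial_y+f\partial_z$, where $f=x^iy^j$. For these fields,

$$\Lambda_\ell=\big(\hat\Lambda_\ell(\partial_x,\partial_y)\partial_xf\big)\partial_z,$$

and a product of two such operators annihilates $z$. Starting from the origin, the final value of $z$ is $\varepsilon^{i+j+1}\oint x^iy^jdy$. Hence $\hat\Lambda_{i+j+1}\ne0$.

By Lemma 4.1, $\Lambda_{i+j+1}(X,Y)\not\equiv0$ for the arm. The least $\ell$ with $\Lambda_\ell(X,Y)\not\equiv0$ is the drift order.

If all the moments vanish, integration by parts shows that every polynomial 1-form integrates to zero over $c$. By the Weierstrass theorem, so does every 1-form that is continuous on the curve. All winding numbers then vanish.

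(b) Suppose $q\phi-p\chi=k\pi$. Choose integers $i,j$ with $qi-pj=k$. At $t_0=(i\pi-\phi)/p$, the two phases in (18) equal $i\pi$ and $j\pi$. Thus $c$ is even about $t_0$, so the curve retraces itself and $H_\varepsilon=\mathrm{id}$.

Now let the phases vary. The coefficient $h_\ell(\theta;\phi,\chi)$ of $\varepsilon^\ell$ in $H_\varepsilon(\theta)$ is a combination of $\ell$-fold iterated integrals of $\dot c$. It is therefore a trigonometric polynomial in $(\phi,\chi)$, with frequencies satisfying $|k_1|+|k_2|\le\ell$.

Suppose $h_\ell\not\equiv0$ for some $1\le\ell<p+q$, and take the least such $\ell$. A time shift replaces $(\phi,\chi)$ by $(\phi+pt,\chi+qt)$. It also conjugates $H_\varepsilon$ by a map that is $O(\varepsilon)$-close to the identity in $C^1$, and so it leaves $h_\ell$ unchanged. Only frequencies with $k_1p+k_2q=0$ can occur. These are the multiples of $(q,-p)$, so $h_\ell$ is independent of the phases. But it vanishes at $\phi=\chi=0$, a contradiction. Hence $H_\varepsilon=\mathrm{id}+O(\varepsilon^{p+q})$.

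Finally, the only positive frequency shared by $x^q$ and $y^p$ is $pq$. Therefore

$$\oint x^qy^{p-1}dy=\frac1p\oint x^q\,d(y^p)=\pi q\,2^{2-p-q}a^qb^p\sin(q\phi-p\chi).$$

In the nondegenerate case, (a) shows that the order is at most $p+q$. ∎

**Theorem 4.2** Consider the arm (16), with $c$ and $N$ fixed. If $a_N$ is the signed area of the sampled polygon, the field in Theorem 3.3(a) is

$$V_0=\Big(a_N+\frac{(\Sigma_NG-G\Sigma_N)_{21}}{2\operatorname{tr}G}\Big)[X,Y].\tag{19}$$

Suppose the targets are not all equal. Then, for almost every $\theta$ and all $\nu$ below a threshold depending on $\theta$, the drift $\|\Phi(\theta)-\theta\|$ has exact order $\varepsilon^2$ as $\varepsilon\to0$.

**Proof:** Let $E=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, so that $A_N=a_NE$. Differentiating $J^TG^{-1}$ and using $PJ^T=0$ gives

$$[X,Y]=P[X,Y]=\mathcal B(G^{-1}E).$$

The matrix $S_0G-GS_0$ is antisymmetric, so it equals $\omega E$ for a scalar $\omega$. From (5),

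$$\Sigma_NG-G\Sigma_N=\omega(GE+EG)=\omega(\operatorname{tr}G)E,\qquad\tfrac12G^{-1}\Sigma_N-S_0=\tfrac12\omega G^{-1}E.$$

This proves (19).

Suppose the path is not balanced. By Lemma 4.1, $[X,Y]\ne0$ almost everywhere. If $\Sigma_N$ is scalar, the first factor in (19) is $a_N\ne0$. Otherwise, take a nearly stretched posture, where $G$ has distinct eigenvalues. Changing $\theta_1$ rotates the axes of $G$, and the commutator vanishes exactly when they agree with those of $\Sigma_N$. The first factor is thus nonconstant. In either case $V_0\ne0$ almost everywhere, and $\Phi(\theta)-\theta=\varepsilon^2(V_0+O(\nu+\varepsilon))$ gives the claim.

Suppose the path is balanced. By (15), it suffices to show that $P\nabla\mathcal M\not\equiv0$. Keep joints $4,\dots,n$ straight, which leaves three links with lengths $k_1\le k_2\le k_3$ in some order. Fix the hand at $(k_2+k_3-k_1,0)$, and point the shortest link in the direction $\pi-t$, for small $t>0$. The other two links must span a distance slightly less than $k_2+k_3$, which they do with a slight bend. This is a smooth self-motion in $U$ along which $\mathcal M\to0$ as $t\to0$. Hence $P\nabla\mathcal M\not\equiv0$. ∎

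**Problem 4.1** (The six test shapes). Table 1 applies Theorems 4.1 and 4.2 to the curves of [1], scaled by $\varepsilon$ and reparametrized to have period $2\pi$.

**Table 1. Order of the drift per period at almost every posture, for small $\nu$ and fixed $N>2\max(p,q)$.**

| Problem in [1] | $p:q$ | $\lvert\sin(q\phi-p\chi)\rvert$ | Pseudoinverse control | Algorithm 2 |
|---|---|---|---|---|
| 5.1 | 1:1 | $\sqrt3/2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| 5.2 and 5.6 | 1:2 | 1 | $\varepsilon^3$ | $\varepsilon^2$ |
| 5.3 | 4:3 | 1 | $\varepsilon^7$ | $\varepsilon^2$ |
| 5.4 | 4:3 | 0 | no drift | $\varepsilon^2$ |
| 5.5 | 4:3 | $1/2$ | $\varepsilon^7$ | $\varepsilon^2$ |

For $p\ne q$ and $N>2\max(p,q)$, orthogonality of sinusoids gives $A=A_N=0$ and $\Sigma_N=\operatorname{diag}(s_1,s_2)$, where

$$s_1=2Na^2\sin^2\frac{p\pi}N,\qquad s_2=2Nb^2\sin^2\frac{q\pi}N,\qquad V_0=\frac{(s_2-s_1)G_{12}}{2\operatorname{tr}G}[X,Y].$$

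If $s_1\ne s_2$, the limiting flow rests only where $[X,Y]=0$ or $G_{12}=0$. The latter condition means that the manipulability ellipse is aligned with the axes of the figure. If $s_1=s_2$, the path is balanced and Theorem 3.3(b) applies.

The figure eight $(\frac12\sin t,\frac14\sin2t)$ of [1, Problem 5.6] has $ap=bq$. Thus $\Sigma_N=s(I+O(N^{-2}))$ with $s=\pi^2/(2N)$. By Theorem 3.2, equation (15) holds with the error term

$$O\big(\nu^{1/3}+(\nu N^2)^{-1}+\varepsilon N/\nu\big).$$

The proof of Theorem 3.3(b) and (c) therefore applies to this shape as $\nu\to0$, $\nu N^2\to\infty$ and $\varepsilon N/\nu\to0$.

**Problem 4.2** (A 3DOF arm solved in closed form). Take three unit links and a balanced path starting at $(1,0)$. The postures

$$\theta=(-\omega,\ \omega,\ \pi-\omega),\qquad0<\omega<\pi,$$

form a self-motion, since the first and third links cancel. Each $2\times2$ minor of $J$ has modulus $\sin\omega$, so $\mathcal M=\sqrt3\sin\omega$. Also $\|d\theta/d\omega\|^2=3$. The flows of Theorem 3.3(b) become

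$$\dot\omega=\pm\tfrac13\cot\omega,\qquad\cos\omega(t)=e^{\mp t/3}\cos\omega(0).$$

Fix $\omega(0)\ne\pi/2$ and a tolerance, and let $\nu$ and $\varepsilon/\nu$ be small enough. With Algorithm 1, the arm comes within that tolerance of the square posture $\omega=\pi/2$, which maximizes $\mathcal M$ on this self-motion, and stays there forever. Without the projection step, it comes within that tolerance of a folded singular posture. The limiting flow reaches this singularity at the finite time $3\log(1/|\cos\omega(0)|)$.

## 5 Conclusion

The hyperplane projection has a definite effect on redundant inverse kinematics, although the problem is not monotone. With short steps it acts like an implicit step, which reverses one sign in (5). On balanced paths with $\varepsilon\ll\nu\ll1$, that sign decides whether the arm gains or loses manipulability. For planar arms at almost every posture, on small Lissajous figures with $p\ne q$ and fixed sampling, the solver's drift of order $\varepsilon^2$ dominates the pseudoinverse drift, which is $O(\varepsilon^{p+q})$.

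These results are asymptotic. They do not cover trial steps long enough to trigger backtracking, or a fixed positive stopping tolerance. They also do not evaluate the drift at the particular amplitudes and initial posture simulated in [1].

## References

1. Ibrahim S.M., Muhammad L., Yunus R.B., Waziri M.Y., Kamaruddin S.A., Sambas A., et al. The global convergence of some self-scaling conjugate gradient methods for monotone nonlinear equations with application to 3DOF arm robot model. PLoS ONE 20(1) (2025), e0317318.
2. Solodov M.V., Svaiter B.F. A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer (1998), 355–369.
3. Rivaie M., Mamat M., June L.W., Mohd I. A new class of nonlinear conjugate gradient coefficients with global convergence properties. Appl. Math. Comput. 218 (2012), 11323–11332.
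4. Rivaie M., Mamat M., Abashar A. A new class of nonlinear conjugate gradient coefficients with exact and inexact line searches. Appl. Math. Comput. 268 (2015), 1152–1163.
5. Klein C.A., Huang C.-H. Review of pseudoinverse control for use with kinematically redundant manipulators. IEEE Trans. Syst. Man Cybern. 13 (1983), 245–250.
6. Shamir T., Yomdin Y. Repeatability of redundant manipulators: mathematical solution of the problem. IEEE Trans. Automat. Control 33 (1988), 1004–1009.
7. Klein C.A., Kee K.-B. The nature of drift in pseudoinverse control of kinematically redundant manipulators. IEEE Trans. Robot. Autom. 5 (1989), 231–234.
8. Hausmann J.-C. Contrôle des bras articulés et transformations de Moebius. arXiv:math/0210477.
9. Murray R.M., Sastry S.S. Nonholonomic motion planning: steering using sinusoids. IEEE Trans. Automat. Control 38 (1993), 700–716.
10. Liu W. An approximation algorithm for nonholonomic systems. SIAM J. Control Optim. 35 (1997), 1328–1365.
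11. Lloyd S. Higher-order kinematic derivatives for aspect-preserving real-time numerical inverse kinematics. arXiv:2610.41752.
12. Blanc G., Gupta N., Valiant G., Valiant P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT (2020).
13. Li Z., Wang T., Arora S. What happens after SGD reaches zero loss? A mathematical framework. ICLR (2022), arXiv:2110.06914.
14. Barrett D.G.T., Dherin B. Implicit gradient regularization. ICLR (2021).
15. Halmos P., Hanin B. Implicit bias of the JKO scheme. arXiv:2511.14827.
16. Yoshikawa T. Manipulability of robotic mechanisms. Int. J. Robot. Res. 4(2) (1985), 3–9.
17. Chen K.-T. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. Ann. of Math. 65 (1957), 163–178.
18. Strichartz R.S. The Campbell–Baker–Hausdorff–Dynkin formula and solutions of differential equations. J. Funct. Anal. 72 (1987), 320–345.
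19. Boedihardjo H., Ni H., Qian Z. Uniqueness of signature for simple curves. J. Funct. Anal. 267 (2014), 1778–1806.
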